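# The Noise Density of a CHARN Model with Bounded Drift Can Be Estimated without Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multivariate conditional heteroscedastic autoregressive nonlinear (CHARN) models with an unknown bounded Hölder drift and an unknown Hölder volatility matrix whose eigenvalues are bounded above and away from zero. The noise has a finite fourth moment and a regular density bounded below by a Gaussian curve. The process may be transient, and its conditional mean cannot in general be estimated consistently, even at the visited points. We prove that the noise density can nevertheless be estimated. From $n$ observations, we select about $(\log n)^c$ which behave, in total variation, as an independent sample from the transition density at a single state. They yield uniformly consistent and asymptotically normal kernel estimators. For any fixed finite smoothness of the density, the minimax risk lies between two negative powers of $\log n$. Consistent estimation becomes impossible if the lower bound on the density is dropped, or if the drift may grow like the square root of a logarithm.

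**Keywords:** nonlinear heteroscedastic model; transient process; kernel estimation; Markov bridge; minimax risk

## 1. Introduction

CHARN models describe a multivariate time series through a conditional mean, a conditional volatility and a noise law [1,2]. They are written as

$$X_t=T(Y_t)+V(Y_t)\varepsilon_t,\qquad t\ge1, \tag{1}$$

where $X_t\in\mathbb R^k$ and $Y_t=(X_{t-1},\dots,X_{t-p})\in\mathbb R^d$, with $d=pk$. The initial state $Y_1$ is fixed and observed. The $\varepsilon_t$ are i.i.d., with mean zero, identity covariance and density $f$. The function $T$, the symmetric positive definite matrix function $V$ and the density $f$ are unknown.

Inference on $f$ is needed to validate such a model. Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen [1] study a kernel estimator based on residuals. They assume that the process is stationary and ergodic and, in the nonparametric case, that $T(Y_t)$ and $V(Y_t)$ are estimated consistently. This requires the process to keep coming back to the states it has visited. Many series do not: a trend produces transience, and so does a random walk in dimension three or more.

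We ask whether $f$ can be learned when the residuals cannot. We assume that the drift $T(Y_t)-X_{t-1}$, the matrix $V$ and its inverse are bounded and Hölder, and that $f$ satisfies the moment, regularity and positivity conditions of Section 4. Nothing is assumed about recurrence. The answer has three parts.

1. One trajectory contains an almost exactly i.i.d. sample, of growing size, from the transition density at one state, and this sample can be found from the data (Theorem 1). This holds for a general class of Markov processes.
2. Hence $f$ has uniformly consistent kernel estimators and pointwise confidence intervals (Theorems 2 and 3), although $T(Y_t)$ has no consistent estimator over the same class (Proposition 3).
3. A logarithmic rate is unavoidable (Theorem 4). Neither the positivity of $f$ nor the boundedness of the drift can be dropped (Theorem 5).

Section 2 reviews earlier work and explains the method. Section 3 treats Markov processes, and Section 4 treats model (1). Section 5 contains the negative results, and Section 6 concludes. The classical inequalities we use are stated in Appendix A.

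## 2. On the Estimation of the Noise Law

### 2.1. A Short Review

For regression with smooth mean functions, Ref. [3] showed that the error density can be estimated as well as if the errors were observed. For stable nonparametric autoregressions, Ref. [4] studied the residual distribution function, Ref. [5] proved a central limit theorem for a kernel estimator of $f$, and Ref. [6] constructed a test of Gaussianity. All these works rest on consistent residuals. Nonparametric estimation was extended to null recurrent chains in [7]; see [8] for unit root processes. We know of no consistency result for the noise law of a nonparametric autoregression over a class of transient models in which $T$ cannot be learned.

Two other lines of work are close to ours. The first reconstructs a law from many small samples with different locations and scales; see [9]. There, the samples are given in advance. The second concerns random walks in random environments. Ref. [10] recovered the law of the environment from one trajectory, and Ref. [11] obtained rates in dimension one. These results use an environment that is i.i.d. over the sites of a discrete space. Here, $T$ and $V$ are arbitrary fixed functions on a continuous space.

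We borrow three ideas. The pieces of a Markov path are independent given their endpoints, which underlies the study of recurrent chains in [12]. Lemma 1 is a version of the entropy method for random walks [13,14]. The oscillating densities of Section 5.2 are of the kind used in deconvolution [15].

### 2.2. The Difficulty Raised by Transience

A transient process still lingers near a point from time to time, and one could try to treat its departures from that point as replicates. They are biased, because they have been selected for leading back. For a random walk with a trend and light-tailed steps, the steps of a long loop follow approximately an exponential tilt of the step law.

We remove the bias by using long detours. If the process travels from $y$ to a distant point $z$ before it returns, then its first step is conditioned only on reaching $z$. An entropy bound shows that this conditioning is almost harmless when $(y,z)$ is typical of the unconditioned process. We do not know which pairs are typical. We therefore wait until the process has repeated *every* route in a large window, and then let its subsequent, unconditioned, motion designate the route to be used.

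### 2.3. Notation

We write $y=(y_1,\dots,y_p)$, where $y_1\in\mathbb R^k$ is the latest observation, and $y\oplus x=(x,y_1,\dots,y_{p-1})$. For $u\in\mathbb R^k$, put $\bar u=(u,\dots,u)\in\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. Positive constants $c,C$ may change from line to line. They depend only on $k$, $p$, the constants in the assumptions and the kernel.

## 3. The Markov Models Case

Let $X_t$ have conditional density $q(Y_t,\cdot)$ given the past. We assume that, for some $A\ge1$ and $s\in(0,1]$, and for all $x,y,y'$:

**(M1)** $q(y,x)\le A$ and $\int|x-y_1|^2q(y,x)\,dx\le A$.

**(M2)** $q(y,x)\ge A^{-1}\exp(-A|x-y_1|^2)$.

**(M3)** $\|q(y,\cdot)-q(y',\cdot)\|_1\le A|y-y'|^s$.

### 3.1. Two Properties of the Bridges

For $\ell\ge p$, let $\rho_\ell(y,\cdot)$ be the density of $Y_{\ell+1}$ given $Y_1=y$. It is positive, and $\rho_p$ is a product of $p$ values of $q$. For $\ell>p$, the density of $X_1$ given $Y_1=y$ and $Y_{\ell+1}=z$ is

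$$q_\ell(x\mid y,z)=q(y,x)\,\frac{\rho_{\ell-1}(y\oplus x,z)}{\rho_\ell(y,z)}.$$

Put $e_\ell(y,z)=\|q_\ell(\cdot\mid y,z)-q(y,\cdot)\|_1$. For a Borel set $U\subset\mathbb R^d$, define

$$P_\ell(y,U)=\int_U\rho_\ell(y,z)\,dz,\qquad D_\ell(y,U)=\int_U e_\ell(y,z)\rho_\ell(y,z)\,dz.$$

The ratio $D_\ell/P_\ell$ is the mean distortion of the first step when the process is known to arrive in $U$.

**Lemma 1.** *Assume (M1)–(M2). For every initial state $y$ and every integer $L\ge2$,*

$$\frac1L\sum_{t=1}^L\mathbb E\,D_{L+p+1-t}(Y_t,\mathbb R^d)\le C\sqrt{\frac{\log L}{L}}.$$

**Proof.** Let $Z=Y_{L+p+1}$. For $1\le t\le L+1$, the density of $Z$ given $X_1,\dots,X_{t-1}$ is $\pi_t=\rho_{L+p+1-t}(Y_t,\cdot)$. By Fubini's theorem,

$$\mathbb E\,D_{L+p+1-t}(Y_t,\mathbb R^d)=\mathbb E\|\pi_{t+1}-\pi_t\|_1,\qquad t\le L. \tag{2}$$

The variable $\log\{\pi_{t+1}(Z)/\pi_t(Z)\}$ has an integrable negative part, since $\mathbb E\{\pi_t(Z)/\pi_{t+1}(Z)\}=1$. Pinsker's inequality and summation over $t$ give

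$$\frac12\sum_{t=1}^L\mathbb E\|\pi_{t+1}-\pi_t\|_1^2\le\mathbb E\log\frac{\pi_{L+1}(Z)}{\pi_1(Z)}.$$

Let $\gamma$ be the $\mathcal N(\bar y_1,L^2I_d)$ density. We have $\pi_{L+1}\le A^p$, and Jensen's inequality gives $\mathbb E\log\{\gamma(Z)/\pi_1(Z)\}\le0$. The right-hand side is therefore at most

$$p\log A+d\log(\sqrt{2\pi}L)+\frac{\mathbb E|Z-\bar y_1|^2}{2L^2}\le C\log L,$$

because (M1) and Minkowski's inequality give $\mathbb E|X_t-y_1|^2\le At^2$. The result follows from (2) and the Cauchy–Schwarz inequality. □

**Lemma 2.** *Assume (M2)–(M3). For all $\ell>p$, $U$, $y$ and $y'$,*

$$|P_\ell(y,U)-P_\ell(y',U)|+|D_\ell(y,U)-D_\ell(y',U)|\le4pA|y-y'|^s.$$

**Proof.** The density of $(X_1,\dots,X_\ell)$ is a product of transition densities, of which only the first $p$ involve the initial state. Replace $y$ by $y'$ in these factors, one at a time. By (M3), the law changes by at most $pA|y-y'|^s$ in $\|\cdot\|_1$.

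The same bound holds for the joint law of $(X_1,Y_{\ell+1})$, and twice this bound holds for the product of its two marginals. Now $D_\ell(y,U)$ is the $\|\cdot\|_1$ distance between these two measures, restricted to $\mathbb R^k\times U$. Thus $P_\ell$ changes by at most $pA|y-y'|^s$, and $D_\ell$ by at most three times as much. □

### 3.2. The Selection Rule

Fix an integer $N\ge2$, and put

$$L=N^5,\qquad R=N^6,\qquad h=1/\lceil N^{(6d+3)/s}\rceil .$$

Time is divided into consecutive *trials* of equal length. Let $u$ be the last observation before a trial. The *window* of that trial is $W=\bar u+[-R,R)^d$. We partition $W$ into small cubes of side $h$, and also into unit cubes.

A *route* is a triple $r=(S,\ell,U)$, where $S$ is a small cube, $U$ is a unit cube and $p+1\le\ell\le L+p$. Let $v_U\in\mathbb R^k$ be the first block of the center of $U$. A *run* along $r$ occupies $\ell+2p$ consecutive times $t-p,\dots,t+\ell+p-1$. Its requirements are

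$$Y_t\in S,\qquad Y_{t+\ell}\in U,\qquad Y_{t+\ell+p}\in\bar v_U+[0,1)^d. \tag{3}$$

The observations $X_t,\dots,X_{t+\ell-p-1}$ are not constrained by (3), and we call them *free*. The first of them, $X_t$, is the *output* of the run.

A trial consists of $N$ consecutive runs along each route, the routes being taken in a fixed order relative to $\bar u$. These runs are followed by $p$ further steps, after which the state $Y^*$ is required to lie in $\bar u+[0,1)^d$. The trial *succeeds* if all its requirements are met. Its length $\Lambda$ is deterministic.

Let $\tau_0$ be the last time of the first successful trial. We continue to observe until $\tau=\tau_0+L+p$, and draw $J$ uniformly from $\{1,\dots,L\}$, independently of the data. If $Y_{\tau_0+J}$ and $Y_{\tau+1}$ both lie in the window of that trial, they designate the route $\hat r=(S,\ell,U)$ with

$$Y_{\tau_0+J}\in S,\qquad \ell=L+p+1-J,\qquad Y_{\tau+1}\in U.$$

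We then return the center $\hat y$ of $S$ and the outputs $\xi_1,\dots,\xi_N$ of the $N$ runs made along $\hat r$ during the successful trial. Otherwise, we return zeros. The rule depends only on $N$, $k$, $p$ and $s$.

### 3.3. The Law of the Selected Observations

For a route $r=(S,\ell,U)$, let $y_S$ be the center of $S$, and put

$$\delta(r)=\sup_{y\in S}\frac{D_\ell(y,U)}{P_\ell(y,U)}.$$

**Proposition 1.** *Assume (M1)–(M3). Fix a trial, the observations preceding it, and a route $r$. Given that the trial succeeds, and given its final state $Y^*$, the law of the $N$ outputs along $r$ is almost surely within $CN\{\delta(r)+h^s\}$ of $q(y_S,\cdot)^{\otimes N}$ in $\|\cdot\|_1$.*

**Proof.** Let $\mathcal S$ be the event of success, and let $t_1<\dots<t_N$ be the output times along $r$. Let $\mathcal G$ be generated by all observations of the trial except the free observations of these $N$ runs. Both $\mathcal S$ and $Y^*$ are $\mathcal G$-measurable.

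In the joint density of the trial, the free observations of the $j$th run appear only in the factor

$$\prod_{t=t_j}^{t_j+\ell-1}q(Y_t,X_t).$$

Apart from them, this factor involves only $Y_{t_j}$ and $Y_{t_j+\ell}$. Given $\mathcal G$, the outputs are therefore independent, with densities $q_\ell(\cdot\mid Y_{t_j},Y_{t_j+\ell})$. Put $E_j=e_\ell(Y_{t_j},Y_{t_j+\ell})$. By (M3), on $\mathcal S$, their conditional law is within $\sum_j(E_j+Ch^s)$ of $q(y_S,\cdot)^{\otimes N}$. It remains to prove that

$$\mathbb E[E_j\mid\mathcal S,Y^*]\le C\delta(r). \tag{4}$$

Let $g\ge0$ be bounded and measurable. Let $\mathcal S_j$ be the event that all requirements on the observations before time $t_j$ are met. It includes $Y_{t_j}\in S$. The Markov property gives

$$\mathbb E[E_j\mathbf 1_{\mathcal S}\,g(Y^*)]=\mathbb E\Big[\mathbf 1_{\mathcal S_j}\int_Ue_\ell(Y_{t_j},z)\rho_\ell(Y_{t_j},z)w(z)\,dz\Big], \tag{5}$$

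where, by the last requirement in (3),

$$w(z)=\int_{\bar v_U+[0,1)^d}\rho_p(z,z')w_1(z')\,dz'.$$

The function $w_1\ge0$ accounts for $g$ and for all later requirements, and does not depend on $z$.

For $z\in U$ and $z'\in\bar v_U+[0,1)^d$, each of the $p$ steps leading from $z$ to $z'$ has length at most $2\sqrt k$. By (M1)–(M2), $C^{-1}\le\rho_p(z,z')\le C$. Hence $\sup_Uw\le C\inf_Uw$, whatever $w_1$ may be. For $y\in S$, it follows that

$$\int_Ue_\ell(y,z)\rho_\ell(y,z)w(z)\,dz\le\delta(r)P_\ell(y,U)\sup_Uw\le C\delta(r)\int_U\rho_\ell(y,z)w(z)\,dz.$$

Identity (5) also holds with $E_j$ and $e_\ell$ replaced by $1$. Thus $\mathbb E[E_j\mathbf 1_{\mathcal S}g(Y^*)]\le C\delta(r)\mathbb E[\mathbf 1_{\mathcal S}g(Y^*)]$ for every $g$, which is (4). □

**Theorem 1.** *Assume (M1)–(M3), and put $\kappa=40d^2/s$. For every initial state and every $N\ge2$, the time $\tau$ is almost surely finite, and*

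$$\mathbb P\{\tau>\exp(N^\kappa)\}\le C/N. \tag{6}$$

*Moreover, if $\xi_1^*,\dots,\xi_N^*$ are, given $\hat y$, i.i.d. with density $q(\hat y,\cdot)$, then*

$$\big\|\mathcal L(\hat y,\xi_1,\dots,\xi_N)-\mathcal L(\hat y,\xi_1^*,\dots,\xi_N^*)\big\|_1\le C/N. \tag{7}$$

**Proof.** We first bound from below the probability that a trial succeeds. For this purpose, require in addition that every free step has length at most one. By (M2), each such step has conditional probability at least $c$.

Every other step must then reach a prescribed cube of $\mathbb R^k$, of side at least $h$, lying within distance $CR$. This has conditional probability at least $ch^k\exp(-CR^2)$. Since $L+\log(1/h)\le CR^2$, each run, and also the final block of $p$ steps, is completed with conditional probability at least $\exp(-CR^2)$.

The number of runs is $NL(2R)^d(2R/h)^d$. Its product with $R^2$ is at most

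$$CN^{18+12d+d(6d+3)/s}\le CN^{\kappa-1}.$$

Whatever the past, a trial thus succeeds with probability at least $\exp(-CN^{\kappa-1})$, and $\Lambda\le CN^{\kappa-1}$. The number of trials needed is dominated by a geometric variable. This proves that $\tau$ is finite and gives (6).

For (7), we may assume that $N$ exceeds a constant. Condition on the index of the first successful trial, on the observations preceding it, and on its final state $Y^*$. By the Markov property, the continuation of the path is the process started at $Y^*$. This continuation and $J$ are conditionally independent of the outputs of the trial, and they determine $\hat r$ and $\hat y$. By Proposition 1, it suffices to find an event $\mathcal A$, depending only on the continuation and $J$, on which $\hat r$ is defined and such that

$$\mathbb P(\mathcal A^c)\le C/N,\qquad\mathbb E[\delta(\hat r)\mathbf 1_{\mathcal A}]\le C/N^2, \tag{8}$$

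uniformly in $Y^*\in\bar u+[0,1)^d$. Indeed, the left-hand side of (7) is then at most $2\mathbb P(\mathcal A^c)+CN(N^{-2}+h^s)\le C/N$.

Relabel time so that the continuation starts at $Y_1=Y^*$. Put $Z=Y_{L+p+1}$ and $\ell=L+p+1-J$. When $Z\in W$, let $U(Z)$ be its unit cube. With $\eta=N^{-1}(2R)^{-d}$, define

$$\mathcal A=\{Y_J\in W,\ Z\in W,\ P_\ell(Y_J,U(Z))\ge\eta\}.$$

If $Y_J$ or $Z$ lies outside $W$, the total length of the $L+p$ steps is at least $R-1$. By (M1) and Markov's inequality, this has probability at most $CL/R=C/N$.

Given $(J,Y_J)$, the point $Z$ falls in a unit cube $U$ with probability $P_\ell(Y_J,U)$. There are $(2R)^d$ such cubes, so those of probability less than $\eta$ have total probability at most $1/N$. This proves the first part of (8).

Next, $h^s\le2^d\eta N^{-2}$. For large $N$, Lemma 2 therefore gives, on $\mathcal A$,

$$\delta(\hat r)\le\frac{D_\ell(Y_J,U(Z))+Ch^s}{P_\ell(Y_J,U(Z))-Ch^s}\le2\,\frac{D_\ell(Y_J,U(Z))}{P_\ell(Y_J,U(Z))}+\frac C{N^2}.$$

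Conditioning again on $(J,Y_J)$, and applying Lemma 1, we obtain

$$\mathbb E[\delta(\hat r)\mathbf 1_{\mathcal A}]\le2\,\mathbb E D_\ell(Y_J,\mathbb R^d)+\frac C{N^2}\le C\sqrt{\frac{\log N}{N^5}}+\frac C{N^2}\le\frac C{N^2}.$$

This completes the proof of (8). □

## 4. The CHARN Models Case

### 4.1. The Assumptions

Put $b(y)=T(y)-y_1$. For $B\ge1$ and $s\in(0,1]$, let $\mathcal C$ be the class of models (1), with arbitrary initial state, that satisfy the following conditions.

**(A1)** For all $y,y'$, we have $|b(y)|\le B$, the eigenvalues of $V(y)$ lie in $[1/B,B]$, and

$$|b(y)-b(y')|+\|V(y)-V(y')\|\le B|y-y'|^s.$$

**(A2)** $\mathbb E|\varepsilon_1|^4\le B$, and $f$ is continuously differentiable. The function $F(x)=f(x)+(1+|x|)|\nabla f(x)|$ satisfies $\sup F\le B$ and $\int F\le B$.

**(A3)** $f(x)\ge B^{-1}\exp(-B|x|^2)$ for all $x$.

**Remark 1.** For suitable $B$, (A2)–(A3) hold for the standardized Gaussian law, finite Gaussian mixtures, and Student laws with more than four degrees of freedom. The class contains positive recurrent, null recurrent and transient processes. For $k=p=1$, $V=1$ and Gaussian noise, examples are $b(y)=-\tanh y$, $b=0$ and $b=1$.

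**Proposition 2.** *Let $f$ be a density satisfying the conditions on $F$ in (A2). For a matrix $M$ and a vector $v$, put $\tilde f(x)=|\det M|f(Mx+v)$ and $\Delta=\|M-I\|+|v|$. If $\Delta\le1/2$, then*

$$\|\tilde f-f\|_\infty+\|\tilde f-f\|_1\le C\Delta. \tag{9}$$

*Every model in $\mathcal C$ satisfies (M1)–(M3), with the same $s$ and with $A$ depending only on $B$, $k$ and $p$.*

**Proof.** For $0\le z\le1$, put $M_z=I+z(M-I)$. These matrices and their inverses are bounded, and

$$\Big|\frac{\partial}{\partial z}\{\det M_z\,f(M_zx+zv)\}\Big|\le C\Delta\,F(M_zx+zv).$$

Integration in $z$, followed by a supremum or an integration in $x$, gives (9).

In model (1),

$$q(y,x)=\frac{f\big(V(y)^{-1}\{x-y_1-b(y)\}\big)}{\det V(y)}.$$

Conditions (M1) and (M2) follow directly from (A1)–(A3). For small $|y-y'|$, (M3) follows from (9) and the affine invariance of the $\|\cdot\|_1$ distance. For the other pairs, it follows by enlarging $A$, since this distance is at most $2$. □

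### 4.2. The Kernel Estimation of the Density of the Noise

Given $n$ observations, with $n$ large, apply the rule of Section 3.2 with

$$N=\lfloor(\log n)^{1/\kappa}\rfloor,\qquad m=\lfloor N/2\rfloor.$$

Let $\hat T$ be the mean of $\xi_1,\dots,\xi_m$, and let $\hat V$ be the symmetric square root of their empirical covariance matrix. Let $K$ be a continuous probability density with $\int|u|K(u)\,du<\infty$ and an integrable Fourier transform $\widehat K$. The Gaussian kernel is an example. Define

$$\hat\varepsilon_j=\hat V^{-1}(\xi_{m+j}-\hat T),\qquad\hat f_n(x)=\frac1{ma_n^k}\sum_{j=1}^mK\Big(\frac{x-\hat\varepsilon_j}{a_n}\Big).$$

We set $\hat f_n=0$ if $\tau>n$ or if $\hat V$ is singular.

#### 4.2.1. The Consistency

**Theorem 2.** *With $a_n=m^{-1/(2k+2)}$,*

$$\sup_{\mathcal C}\mathbb E\min\{1,\|\hat f_n-f\|_\infty\}\le C(\log n)^{-s/\{80d^2(k+1)\}}.$$

**Proof.** Since $\exp(N^\kappa)\le n$, Theorem 1 allows us, at a cost of $C/N$, to assume that $\xi_j=T_0+V_0\varepsilon_j^*$. Here $T_0=T(\hat y)$, $V_0=V(\hat y)$, and the $\varepsilon_j^*$ are i.i.d. with density $f$ and independent of $\hat y$. We condition on $\hat y$.

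The fourth moment bound gives

$$\mathbb E|\hat T-T_0|+\mathbb E\|\hat V^2-V_0^2\|\le Cm^{-1/2}.$$

Take the Frobenius inner product of the identity $\hat V(\hat V-V_0)+(\hat V-V_0)V_0=\hat V^2-V_0^2$ with $\hat V-V_0$. Since $\hat V\succeq0$ and $V_0\succeq I/B$, this gives $\|\hat V-V_0\|\le C\|\hat V^2-V_0^2\|$.

Put $M=V_0^{-1}\hat V$ and $v=V_0^{-1}(\hat T-T_0)$. In the notation of Proposition 2, $\mathbb E\Delta\le Cm^{-1/2}$, so $\mathbb P(\Delta>1/2)\le Cm^{-1/2}$.

Let $\mathbb E'$ denote expectation given $\xi_1,\dots,\xi_m$. On $\{\Delta\le1/2\}$, the $\hat\varepsilon_j$ are conditionally i.i.d. with density $\tilde f$. By (9) and the bound on $\nabla f$,

$$\|\mathbb E'\hat f_n-f\|_\infty\le C(\Delta+a_n). \tag{10}$$

At each frequency, the empirical characteristic function of the $\hat\varepsilon_j$ has conditional variance at most $1/m$. Fourier inversion thus gives

$$\mathbb E'\|\hat f_n-\mathbb E'\hat f_n\|_\infty\le(2\pi)^{-k}m^{-1/2}\int|\widehat K(a_nw)|\,dw\le Cm^{-1/2}a_n^{-k}.$$

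The risk is therefore at most $Cm^{-1/(2k+2)}$, which is the stated bound. □

#### 4.2.2. Asymptotic Normality

**Theorem 3.** *Suppose that $ma_n^k\to\infty$ and $ma_n^{k+2}\to0$. For each fixed $x\in\mathbb R^k$, uniformly over $\mathcal C$ in Kolmogorov distance,*

$$\sqrt{ma_n^k}\;\frac{\hat f_n(x)-f(x)}{\{f(x)\int K^2\}^{1/2}}\Longrightarrow\mathcal N(0,1).$$

*If $z_\alpha$ is the standard normal quantile of order $1-\alpha/2$, then the interval*

$$\hat f_n(x)\pm z_\alpha\Big\{\frac{\hat f_n(x)\int K^2}{ma_n^k}\Big\}^{1/2}$$

*covers $f(x)$ with probability tending to $1-\alpha$, uniformly over $\mathcal C$.*

**Proof.** We make the same reduction as in the preceding proof. All the following bounds are uniform over $\mathcal C$. By (10), the conditional bias multiplied by $\sqrt{ma_n^k}$ is $O_P(a_n^{k/2}+\sqrt{ma_n^{k+2}})=o_P(1)$.

The variables $a_n^{-k/2}K((x-\hat\varepsilon_j)/a_n)$ are conditionally i.i.d. and bounded by $Ca_n^{-k/2}$. On $\{\Delta\le1/2\}$, their conditional variance is

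$$\int K^2(u)\tilde f(x-a_nu)\,du+O(a_n^k)=f(x)\int K^2+O(\Delta+a_n).$$

By (A3), $f(x)$ is bounded away from zero over $\mathcal C$. The Berry–Esseen inequality gives a conditional approximation error of order $(ma_n^k)^{-1/2}$, and the first assertion follows. It implies that $\hat f_n(x)/f(x)\to1$ in probability, which proves the second. □

**Remark 2.** Theorem 1 also transfers any affine invariant test for i.i.d. samples to the class $\mathcal C$. Its rejection probability changes by at most $C/N$, under both the null hypothesis and the alternative. For $k=1$, this applies to the Shapiro–Wilk test computed from $\xi_1,\dots,\xi_N$.

## 5. The Limits of the Estimation

Throughout this section, $\beta\ge1$ is an integer, and $B$ exceeds a constant depending only on $k$, $p$, $s$ and $\beta$. Constants may also depend on $\beta$. Estimators may be randomized.

All examples are based on the scalar recursion

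$$X_t=X_{t-1}+\mu(X_{t-1})+\zeta(X_{t-1})+\eta_t,\qquad X_0=0, \tag{11}$$

with i.i.d. $\eta_t$. For general $k$ and $p$, we use (11) as the first coordinate and add $k-1$ independent standard Gaussian random walks. Centering and scaling $\eta_t$ puts the process in the form (1). It therefore suffices to treat (11). We denote the standard normal density by $\varphi$.

In Sections 5.1 and 5.2, we take

$$\mu=10,\qquad\zeta(x)=\sum_{j\in\mathbb Z}\theta_j\psi(x-j),\qquad\psi(x)=(1-|x|)_+.$$

Note that $\sum_j\psi(x-j)=1$. Suppose that all $|\theta_j|\le1$ and that the density of $\eta_t$ is at most $3\varphi/2$. Then $\zeta$ is bounded and Lipschitz, and $X_t-X_{t-1}\ge9+\eta_t$. The exponential Markov inequality gives

$$\mathbb P(X_{i+l}-X_i\le2l)\le\big(\tfrac32e^{1/2}e^{-7}\big)^l\le e^{-6l},\qquad i\ge0,\ l\ge1. \tag{12}$$

For a path $x_0,\dots,x_n$, put $u_t=x_t-x_{t-1}-10$. Link two times $t,t'\in\{1,\dots,n\}$ if $|x_{t-1}-x_{t'-1}|<2$, and call the connected components *clusters*. The likelihood factors belonging to different clusters involve disjoint sets of coefficients $\theta_j$.

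### 5.1. The Conditional Mean Function

**Proposition 3.** *For all $1\le t\le n$ and every statistic $\hat T_n$ based on $n$ observations,*

$$\sup_{\mathcal C}\mathbb P\{|\hat T_n-T(Y_t)|\ge1/2\}\ge c.$$

*For each fixed $t$ and each sequence $(\hat T_n)$, there is a model in $\mathcal C$ in which $\hat T_n-T(Y_t)$ does not tend to zero in probability. Both statements hold even if $V=I$ and the noise is known to be Gaussian.*

**Proof.** Let the $\eta_t$ be standard normal, and let the $\theta_j$ be independent uniform signs. Consider the event that $\{t\}$ is a cluster and $|u_t|\le3$. It depends only on the data. By (12), its probability is at least

$$\mathbb P(|\eta_t|\le2)-2\sum_{l\ge1}e^{-6l}>0.9.$$

On this event, let $j$ be an integer nearest to $x_{t-1}$. Reversing the sign of $\theta_j$ changes $T(Y_t)$ by at least one. In the likelihood, it changes only the factor $\varphi(u_t-\zeta(x_{t-1}))$, by a ratio in $[e^{-8},e^8]$.

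No estimate is at distance less than $1/2$ from both values of $T(Y_t)$. The posterior probability of an error of at least $1/2$ is thus at least $1/(1+e^8)$. This proves the first statement. The prior does not depend on $n$, so the second follows by dominated convergence. □

### 5.2. The Rate of Convergence

Let $\mathcal C_\beta$ consist of the models in $\mathcal C$ for which $f$ has continuous partial derivatives up to order $\beta$, all bounded by $B$.

**Theorem 4.** *For all sufficiently large $n$,*

$$c(\log n)^{-3\beta/2}\le\inf_{\hat f}\sup_{\mathcal C_\beta}\mathbb E\min\{1,\|\hat f-f\|_\infty\}\le C(\log n)^{-s/\{80d^2(k+1)\}}.$$

**Proof.** The upper bound is Theorem 2. For the lower bound, put $\omega=10(\log n)^{3/2}$ and $\lambda=\omega^{-\beta}\le1/2$. Give $\eta_t$ one of the two densities

$$g_\pm(u)=\varphi(u)\{1\pm\lambda\sin(\omega u)\}.$$

They have second moment one and means $\pm\nu$, where $\nu=\lambda\omega e^{-\omega^2/2}=o(\lambda)$. Let $f_\pm$ be their standardized versions. When all $|\theta_j|\le1$, the resulting models belong to $\mathcal C_\beta$. Evaluating $g_\pm$ at $\pi/(2\omega)$ and using (9), we obtain

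$$\|f_+-f_-\|_\infty\ge c\lambda. \tag{13}$$

Let the $\theta_j$ be independent $\mathcal N(0,1/(4\log n))$ variables, and let $Q_\pm$ be the resulting mixture laws of the path. Let $Q'_\pm$ be the mixtures obtained after clipping every $\theta_j$ to $[-1,1]$.

Drive the clipped and unclipped processes with the same noise. They agree until a coefficient with $|\theta_j|>1$ is used. Each step uses at most two new coefficients, which are independent of the past. The two paths therefore differ before time $n$ with probability at most $2n\cdot2n^{-2}$. Hence

$$\|Q_\pm-Q'_\pm\|_1\le8/n. \tag{14}$$

A cluster of size $g$ occupies a spatial interval of length at most $2(g-1)$, and its first and last times differ by some $l\ge g-1$. It thus produces an index $i$ with $X_{i+l}-X_i\le2l$. By (12), (14) and a union bound,

$$Q_+(\text{some cluster has size greater than }\log n)\le C/n. \tag{15}$$

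Now fix a path whose clusters all have size at most $\log n$. Its density under $Q_\pm$ is the product, over its clusters $G$, of

$$H_\pm(G)=\mathbb E_\theta\prod_{t\in G}g_\pm\big(u_t-\zeta(x_{t-1})\big).$$

Fix a cluster $G$ of size $g$. It involves a vector $\theta$ of at most $2g$ coefficients. For $t\in G$, write $\zeta(x_{t-1})=v_t^\top\theta$, so that $v_t^\top\mathbf 1=1$. Define $H_0(G)$ as above, with $\varphi$ in place of $g_\pm$. Then

$$\frac{H_\pm(G)}{H_0(G)}=\mathbb E^*\prod_{t\in G}\big\{1\pm\lambda\sin\big(\omega(u_t-v_t^\top\theta)\big)\big\}, \tag{16}$$

where, under $\mathbb E^*$, $\theta$ is Gaussian with precision matrix

$$\Gamma=4(\log n)I+\sum_{t\in G}v_tv_t^\top.$$

In particular, $\mathbf 1^\top\Gamma\mathbf 1\le9g\log n$.

Expand the product in (16) into complex exponentials. The moduli of the coefficients sum to $(1+\lambda)^g$. Only terms containing an odd number of exponentials depend on the sign $\pm$. Each of them is a multiple of $\exp(i\omega w^\top\theta)$, where $w$ is a signed sum of an odd number of the $v_t$. Thus $|w^\top\mathbf 1|\ge1$, and the Cauchy–Schwarz inequality gives $w^\top\Gamma^{-1}w\ge1/(\mathbf 1^\top\Gamma\mathbf 1)$. It follows that

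$$|\mathbb E^*e^{i\omega w^\top\theta}|\le\exp\Big(-\frac{\omega^2}{18g\log n}\Big)\le n^{-5}.$$

Since $H_+(G)\ge(1-\lambda)^gH_0(G)$ and $g\le\log n$,

$$\Big|\frac{H_-(G)}{H_+(G)}-1\Big|\le2\cdot3^gn^{-5}\le n^{-2}.$$

There are at most $n$ clusters, so $dQ_-/dQ_+\ge1-1/n$ on every such path. Together with (14) and (15), this gives $\|Q'_+-Q'_-\|_1\le C/n$. The lower bound now follows from (13) and Theorem A3. □

**Remark 3.** The proof of Theorem 2 applies to any rule satisfying (7). By Theorem 4 with $\beta=1$, a rule that uses $n$ observations and satisfies (7) throughout $\mathcal C$ must have $N\le C(\log n)^{3(k+1)}$. The form of the waiting time in (6) is therefore correct, apart from the value of $\kappa$.

### 5.3. The Role of the Assumptions

**Theorem 5.** *Enlarge $\mathcal C$ in either of the following ways:*

*(i) remove (A3);*

*(ii) replace $|b(y)|\le B$ by $|b(y)|\le B\sqrt{\log(e+|y|)}$.*

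*Then no sequence of estimators converges to $f$ in probability, in supremum norm, in every model of the enlarged class.*

**Proof.** Let $\Theta_j$, $j\in\mathbb Z$, be independent uniform points of the circle. On $[j,j+1]$, let $\Theta(x)$ move at constant speed along the shorter arc from $\Theta_j$ to $\Theta_{j+1}$. Put $\zeta(x)=\cos\Theta(x)$. This function is bounded by one and is $\pi$-Lipschitz. By rotation invariance, $\zeta(x)$ has the law of $\cos\Theta_0$ for every $x$.

We compare two processes. The first is (11), with this random function $\zeta$ and standardized $\eta_t$. The second is obtained by replacing $\zeta(X_{t-1})$ with independent copies $\zeta_t$ of $\cos\Theta_0$. It is a CHARN process with standardized noise $(\eta_t+\zeta_t)/\sqrt{3/2}$.

As long as all increments are at least two, each step of the first process uses two values $\Theta_j$ that have not been used before. The processes can thus be coupled to agree until the first increment smaller than two.

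For (i), take $\mu=6$ and a smooth standardized density for $\eta_t$ with support $[-3,3]$. All increments are at least two, so the two processes have the same law. The two noise laws have different supports.

For (ii), take Gaussian $\eta_t$ and $\mu(x)=6+2\sqrt{\log(e+|x|)}$. This function satisfies the Hölder condition in (A1). Until the coupling fails, $X_{t-1}\ge2(t-1)$. The probability that it ever fails is therefore at most

$$\sum_{t\ge1}\mathbb P\Big\{\eta_t<-3-2\sqrt{\log(e+2t-2)}\Big\}\le e^{-9/2}\sum_{t\ge1}(e+2t-2)^{-2}<0.01.$$

The second noise law has a nonzero fourth cumulant, so it is not Gaussian.

In both cases, the second model and almost every realization of the first belong to the enlarged class. By dominated convergence, an estimator consistent in all these models would converge in probability to two different densities under the two path laws. This is impossible, since the paths coincide forever with probability at least $0.99$. □

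## 6. Conclusions

Under (A1)–(A3), the noise density of a multivariate CHARN model can be estimated, with valid pointwise confidence intervals, whether or not the process is recurrent. This holds over a class in which the conditional mean cannot be estimated along the trajectory. The method needs returns to be possible at a bounded cost, however rare they are. Theorem 5 gives two situations in which this fails and consistency is lost.

The selection rule waits for an extremely rare event and is not meant for data analysis, so we report no simulation. Theorem 4 shows that logarithmic rates are inherent in the problem. Its two exponents do not match, and the exact exponent remains open.

## Appendix A

### Appendix A.1. Pinsker's Inequality ([16], Chapter 2)

**Theorem A1.** *For probability densities $g$ and $g'$, we have $\frac12\|g-g'\|_1^2\le\int g\log(g/g')$.*

### Appendix A.2. The Berry–Esseen Inequality ([17], Chapter XVI)

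**Theorem A2.** *Let $Z_1,\dots,Z_m$ be i.i.d. and centered, with variance $\sigma^2>0$. The Kolmogorov distance between the law of $\sum_jZ_j/(\sigma\sqrt m)$ and $\mathcal N(0,1)$ is at most $3\,\mathbb E|Z_1|^3/(\sigma^3\sqrt m)$.*

### Appendix A.3. Le Cam's Inequality (see [16], Chapter 2)

**Theorem A3.** *Let $Q_+$ and $Q_-$ be two laws for the data, and let $\varrho$ be a metric. For any points $f_+,f_-$ and any estimator $\hat f$,*

$$\max_\pm\mathbb E_{Q_\pm}\varrho(\hat f,f_\pm)\ge\tfrac12\varrho(f_+,f_-)\big(1-\tfrac12\|Q_+-Q_-\|_1\big).$$

This follows by integrating the triangle inequality against $\min(dQ_+,dQ_-)$.
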